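# The Cost of Finite Packet Splitting in Random Cooperative Data Exchange with Unreliable Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N$ clients, each holding a random subset of $K$ packets, exchanges coded packets over a broadcast channel. An unknown set of $M\ge1$ clients is unreliable, and each reliable client must learn every packet held by a reliable client. With arbitrarily divisible packets, the minimum number of transmissions is the value of a linear program. We ask how much is lost when a packet can be cut into only $t$ chunks. Let $P=N-M-1\ge1$ and $k=\min(M,P)$, and let $K\to\infty$ with all other parameters fixed. We show that the loss is $O(t^{-1}\sqrt{NM/P})$ packets with probability tending to $1$. Thus undivided packets cost only $O(\sqrt M)$ extra transmissions when $M<N/2$. For $k\ge3$ and $N$ above an absolute constant, we prove a matching lower bound for every $t\le\exp(k^{cN})$, where $c>0$ is absolute. It holds with probability bounded away from zero as $K\to\infty$. For such $k$ and $N$, the least $t$ that loses nothing with probability tending to $1$ is doubly exponential, namely $\exp(k^{\Theta(N)})$. Without unreliable clients, $N-1$ chunks are known to suffice.

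## I. Introduction

Suppose that $N$ clients share a broadcast channel and that each starts with part of a set of $K$ packets. The cooperative data exchange problem [2] asks for the fewest coded transmissions after which every client has every packet. Heidarzadeh and Sprintson [1] introduced a version in which $M$ unidentified clients are unreliable, so that anything they send may be erased. The goal is then *robust recovery*: the reliable clients must learn all that they jointly hold.

Optimal schedules usually ask clients to send fractions of packets, so packets are cut into chunks. When all clients are reliable, this is a minor matter. Undivided packets lose less than one transmission, and $N-1$ chunks lose nothing on a large random instance. The model of [1] correspondingly uses $P=N-M-1$ chunks.

In this work we ask what a given number of chunks costs when some clients are unreliable. The answer is governed by combinatorial discrepancy. Coarse splitting is cheap, but removing the loss entirely can take an enormous number of chunks.

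### A. Related Work

For $M=0$, Courtade, Xie and Wesel [3] solved large random instances in closed form with $N-1$ chunks; see also [4]. For every instance with $M=0$, the optimum with undivided packets is the ceiling of the fractional optimum [5, Theorem 3.2]. For unreliable clients, [1] gives schedules with $P$ chunks that are asymptotically exact for $M=1$ and within $o(K)$ of the optimum for general $M$. We know of no earlier bound on the splitting loss for general $M$ beyond the $N/t$ obtained by rounding every rate up.

Our tools come from several sources. The upper bound iterates partial coloring, as in Spencer's theorem [6], in the form due to Lovett and Meka [7]. Discrepancy has been used to bound additive integrality gaps for bin packing [8] and for random integer programs [9]. The lower bound follows Gomory's idea that the slacks of an integer solution must satisfy an equation in a finite group [10]. It also needs small linear systems with a prescribed determinant, a subject studied in [11], [12]. The device of using a Hadamard matrix of order $g$ for $g-2$ steps in radix $g/4$ appears in [13, Lemma 6.8]. We claim no novelty for that device, but we prove the structured version that we need.

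### B. Our Contributions

All our theorems concern the random packet distribution of [1], with $K\to\infty$ and the other parameters fixed.

First, we show that $t$ chunks lose $O(t^{-1}\sqrt{NM/P})$ packets with probability tending to $1$. For $M<N/2$, this is $O(\sqrt M/t)$, whatever the number of clients.

Second, for $k=\min(M,P)\ge3$ and large $N$, we show that this guarantee is optimal up to an absolute constant for every $t\le\exp(k^{cN})$. In particular, $t=P$ has no arithmetic advantage in this range.

Third, we determine how many chunks remove the loss with probability tending to $1$. For large $N$, the answer is at most $2P$ if $k\le2$, and $\exp(k^{\Theta(N)})$ if $k\ge3$.

The lower bound holds with positive limiting probability, which is what is needed to rule out a better guarantee of the kind sought in [1]. That probability may be very small. We do not determine the typical loss as $N\to\infty$.

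## II. Problem Setup and Definitions

Write $[N]=\{1,\dots,N\}$ and $r(A)=\sum_{i\in A}r_i$. Throughout, $M\ge1$, $P=N-M-1\ge1$, $k=\min(M,P)$ and $0<\alpha<1$.

The *holder set* of a packet is the set of clients that initially have it. The $K$ holder sets are independent. Each is obtained by including every client independently with probability $\alpha$ and conditioning on the result being nonempty. The abbreviation *w.h.p.* means with probability tending to $1$ as $K\to\infty$.

For disjoint $A,I\subseteq[N]$, let $d(A,I)$ count the packets whose holder set lies in $A\cup I$ and meets $A$. A schedule in which client $i$ sends $r_i$ packets permits robust recovery, over a sufficiently large field, exactly when

$$r(A)\ge d(A,I)\quad\text{for all disjoint }A,I\text{ with }|I|=M,\ 1\le|A|\le P. \tag{1}$$

These are the constraints of [1, Theorem 1]. For fixed $I$ they are the cut conditions of [3] for the clients outside $I$, and one random linear code serves all $I$. The constraints with $|A|=1$ imply $r\ge0$.

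**Definition 1.** $R_\infty$ is the minimum of $r([N])$ subject to (1). For an integer $t\ge1$, $R_t$ is the minimum subject to (1) and $tr\in\mathbb Z^N$. The *loss* of $t$ chunks is $R_t-R_\infty$.

**Definition 2.** $t^*$ is the least $t$ such that $R_t=R_\infty$ w.h.p.

## III. Main Results

Below, $c$, $C$ and $N_0$ are positive absolute constants.

**Theorem 1 (Upper Bound).** For every $t\ge1$, w.h.p.,

$$R_t-R_\infty\le\frac Ct\sqrt{\frac{NM}{P}}.$$

*Proof.* See Section IV-A.

**Theorem 2 (Lower Bound).** If $k\ge3$, $N\ge N_0$ and $\ln t\le k^{cN}$, then

$$\liminf_{K\to\infty}\ \Pr\left\{R_t-R_\infty\ge\frac ct\sqrt{\frac{NM}{P}}\right\}>0.$$

*Proof.* See Section IV-B.

**Theorem 3 (Lossless Splitting).**

(i) If $k\le2$ and $N\ge6$, then $t^*\le2P$.

(ii) If $k\ge3$ and $N\ge N_0$, then $k^{cN}<\ln t^*\le k^{CN}$.

*Proof.* See Section IV-C.

Taking $t=P$ in Theorem 2 shows that the value of the linear program in [1] is not, in general, attainable with the $P$-divisible packets assumed there. This does not affect the approximate solution in [1] or its solution for $M=1$.

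Randomness is necessary in Theorem 1. Take $M=1$, divide $N\ge6$ clients into disjoint triples, and give each triple one packet of its own. Then $r_i=1/2$ satisfies (1), whereas an integer schedule needs two transmissions from each triple. Hence $R_1-R_\infty\ge N/6$.

## IV. Proofs

A *pair* $(i,I)$ consists of an $M$-set $I$ and a client $i\notin I$. Put $A_{i,I}=[N]\setminus(I\cup\{i\})$. Let $a_i$ count the packets missing at $i$, and let $b_I$ count the packets whose holder set lies in $I$. Keeping only the constraints of (1) with $|A|=P$ gives the reduced program

$$R'=\min\{r([N]):\ r\in\mathbb R^N,\ r(A_{i,I})\ge a_i-b_I\text{ for all pairs }(i,I)\}. \tag{2}$$

Averaging its constraints shows that it is bounded. The indicator vectors of the $P$-sets span $\mathbb R^N$, so it has an optimal vertex. Let $Z$ be the vector of all the $a_i$ and $b_I$.

**Lemma 1.** The vector $(Z-\mathbb EZ)/\sqrt K$ converges in law to a Gaussian vector $G$ with nonsingular covariance. Let $q$ be prime, and let $\varphi$ be an integer linear form that is nonzero modulo $q$. Then, jointly with this convergence, $\varphi(Z)\bmod q$ converges to a uniform residue independent of $G$.

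*Proof.* The vector $Z$ is a sum of $K$ independent copies of the contribution $Z_1$ of one packet. Let $\chi_i$ indicate that client $i$ misses this packet. The vector $\chi$ takes every binary value except the all-ones vector with positive probability. The coordinates of $Z_1$ are the monomials $\chi_i$ and $\prod_{j\notin I}\chi_j$. They are distinct and have degrees between $1$ and $N-1$.

Over any field, a nontrivial combination of these monomials vanishes at $\chi=0$. It does not vanish at the indicator vector of an inclusion-minimal monomial occurring in it. It is therefore nonconstant.

Over $\mathbb R$, this makes the covariance nonsingular, and the central limit theorem gives the first claim. Over $\mathbb F_q$, it shows that every nontrivial character of $\varphi(Z_1)$ has expectation of modulus less than $1$. At such a character, the joint characteristic function is a $K$th power of numbers whose moduli tend to a limit below $1$. It tends to zero, which gives the second claim. ∎

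The next lemma adapts the convexity argument of [3] and [1] to all nearly optimal points.

**Lemma 2.** Fix $L\ge0$. W.h.p., every feasible point of (2) with $r([N])\le R'+L$ satisfies (1). In particular, $R_\infty=R'$ w.h.p.

*Proof.* We have $\mathbb E\,d(A,I)=Ke_{|A|}$, where $e_v$ is a positive constant times $(1-\alpha)^{-v}-1$. Strict convexity gives $e_v<ve_P/P$ for $0<v<P$. W.h.p., every $d(A,I)$ is within $K^{2/3}$ of its mean. A constant vector then shows that $R'\le NKe_P/P+O(K^{2/3})$.

For $r$ as in the statement, the average of $r(A)$ over the $P$-sets is thus at most $Ke_P+O(K^{2/3})$. Each term is at least $Ke_P-K^{2/3}$. Hence all terms equal $Ke_P+O(K^{2/3})$, and so $r_i=Ke_P/P+O(K^{2/3})$. The constraints with $|A|<P$ hold with slack linear in $K$. ∎

### A. Proof of Theorem 1

We first show that few sets $I$ matter for rounding. We then round so as to protect those sets.

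**Lemma 3.** Fix $L$. W.h.p., for every $r\in\mathbb R^N$, at most $N$ sets $I$ belong to a pair with $|r(A_{i,I})-a_i+b_I|\le L$.

*Proof.* Fix $N+1$ pairs with distinct sets $I$, and fix a nontrivial linear relation among the indicator vectors of their sets $A_{i,I}$. If all these pairs satisfy the inequality for some $r$, the same combination of the numbers $a_i-b_I$ is bounded independently of $K$. This combination is a nonzero linear form in $Z$. By Lemma 1, the event has probability tending to zero. There are finitely many choices of pairs. ∎

We use the partial coloring lemma [7, Theorem 4], rescaled to the unit cube and with its approximation parameter sent to zero by compactness:

> Let $v_1,\dots,v_m\in\mathbb R^n$ and $x_0\in[0,1]^n$, and let $\Lambda\ge0$ satisfy $me^{-\Lambda^2/16}\le n/16$. Then some $x\in[0,1]^n$ has at least $n/2$ integer coordinates and satisfies $|\langle x-x_0,v_j\rangle|\le\Lambda\|v_j\|_2/2$ for all $j$.

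**Lemma 4.** There is an absolute constant $C_0$ with the following property. Let $1\le h\le N$, let $\mathcal F$ consist of at most $N$ subsets of $[N]$ of size $h$, and let $y\in\mathbb R^N$. Then some $z\in\mathbb Z^N$ satisfies

$$z(S)\ge y(S)\ \ (S\in\mathcal F),\qquad z([N])\le y([N])+\frac{C_0N}{\sqrt h},\qquad \|z-y\|_\infty\le C_0\sqrt h.$$

*Proof.* First add $4/\sqrt h$ to every coordinate. Then perform rounds $j=1,\dots,J$, where $2^{J-1}\le\sqrt h<2^J$. In round $j$, choose a set $U_j$ containing all noninteger coordinates, of size

$$n_j=\lceil2^{1-j}N\rceil\le2^{2-j}N.$$

Add $2j^3/\sqrt h$ to each coordinate in $U_j$. Apply partial coloring to the fractional parts of these coordinates, with $\Lambda=8\sqrt j$ and the indicator vectors of $U_j$ and of the sets $S\cap U_j$. This is allowed because $2Ne^{-4j}\le n_j/16$. At most $n_j/2\le n_{j+1}$ noninteger coordinates remain. After round $J$, round all remaining coordinates up.

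Fix $S\in\mathcal F$ and put $m_j=|S\cap U_j|$. Partial coloring in round $j$ lowers the sum over $S$ by at most

$$4\sqrt{jm_j}\le\frac{2j^3m_j}{\sqrt h}+\frac{2\sqrt h}{j^2}.$$

The shift in round $j$ pays for the first term. The initial shift adds $4\sqrt h$ to this sum, which pays for the second terms of all rounds. Thus $z(S)\ge y(S)$.

The total sum increases by at most

$$\frac{4N}{\sqrt h}+\sum_{j\le J}\left(\frac{2j^3n_j}{\sqrt h}+4\sqrt{jn_j}\right)+\frac{n_J}2=O\!\left(\frac N{\sqrt h}\right),$$

since $\sqrt N\le N/\sqrt h$. Each coordinate moves by $O(J+J^4/\sqrt h)=O(\sqrt h)$. ∎

We now prove the theorem. Let $r$ be optimal for (2), and let $\mathcal I$ be any family of at most $N$ sets of size $M$. We construct $z\in\mathbb Z^N$ with

$$z(A_{i,I})\ge tr(A_{i,I})\quad(I\in\mathcal I,\ i\notin I),\qquad z([N])\le tR'+C\sqrt{NM/P}. \tag{3}$$

*Case $P\le M$.* Put $\eta=C_0\sqrt{P+1}/P$ and $y=tr+\eta\mathbf 1$. Apply Lemma 4 to the complements of the members of $\mathcal I$, with $h=P+1$. Then

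$$z(A_{i,I})=z([N]\setminus I)-z_i\ge y(A_{i,I})-C_0\sqrt{P+1}=tr(A_{i,I}).$$

Also $z([N])-tR'\le3C_0N/\sqrt P$. Since $N\le3M$, this gives (3).

*Case $M<P$.* Put $\eta=4C_0/\sqrt M$ and $y=tr+\eta\mathbf 1$. Apply Lemma 4 to $-y$ and $\mathcal I$, and negate the result. For $I\in\mathcal I$ and $i\notin I$, we obtain

$$z(I\cup\{i\})\le tr(I\cup\{i\})+\Delta,\qquad \Delta=(M+1)\eta+C_0\sqrt M\le9C_0\sqrt M.$$

Since $N\le2P$, we also have

$$z([N])-tR'-\Delta\ge P\eta-C_0N/\sqrt M-C_0\sqrt M\ge0.$$

Decrease $z_1$ until $z([N])=\lceil tR'+\Delta\rceil$. The upper bounds on $z(I\cup\{i\})$ persist, and subtracting them from $z([N])$ gives (3).

In both cases $\|z-tr\|_1\le L$, where $L$ depends only on $N$. Take $\mathcal I$ to be the family of Lemma 3 for this $L$ and $r$. For $I\notin\mathcal I$, every constraint has slack greater than $L$ at $r$, so it also holds at $z/t$. Thus $z/t$ is feasible for (2), and Lemma 2 completes the proof. ∎

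### B. Proof of Theorem 2

We will find an event of positive limiting probability on which many specified constraints have substantial dual weight. Their slacks will have to represent a random residue modulo a very large prime. Small slacks cannot represent enough residues.

#### 1) The dual program

Put $\tau=(M+1)/P$ and $\rho=N/(M+1)>1$. The dual of (2) maximizes $\sum s(i,I)(a_i-b_I)$ over $s\ge0$, subject to $\sum_{j\in A_{i,I}}s(i,I)=1$ for each client $j$. The total mass is $N/P=\rho\tau$, and the constraints are equivalent to

$$m_j+\sum_{I\ni j}s(I)=\tau\quad(j\in[N]), \tag{4}$$

where $m_j=\sum_Is(j,I)$ and $s(I)=\sum_is(i,I)$.

Write $\rho=\lambda+\theta$ with $\lambda=\lfloor\rho\rfloor$, and let $V=\{\lambda+1,\dots,N\}$. Call a dual solution *aligned* if $m_j=\tau$ for $j\le\lambda$ and $m_{\lambda+1}=\theta\tau$. All other $m_j$ then vanish.

The *load* of a client under a weighting of sets is the total weight of the sets containing it. For an aligned solution, the marginal $s(I)$ is supported on subsets of $V$. It has load $(1-\theta)\tau$ at $\lambda+1$ and load $\tau$ elsewhere in $V$.

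Conversely, every nonnegative weighting of $M$-subsets of $V$ with these loads is such a marginal. Its total mass is $\rho\tau$, and the sets avoiding $\lambda+1$ have mass $(\rho-1+\theta)\tau\ge\theta\tau$. Pair mass $\theta\tau$ of these sets with $\lambda+1$, and divide all remaining mass equally among the clients $1,\dots,\lambda$.

We normalize the marginal in one of two ways.

- If $M\le3N/4$, put $h=M$, $\omega=\tau$, $I(E)=E$ and $w_{\lambda+1}=1-\theta$.
- If $M>3N/4$, then $\lambda=1$ and $\theta\tau=1$. Put $h=P$, $\omega=1$, $I(E)=V\setminus E$ and $w_{\lambda+1}=2$.

Put $w_j=1$ elsewhere in $V$. A *perfect weighting* is a nonnegative weighting $x$ of the $h$-subsets of $V$ with load vector $w$. The formula $s(I(E))=\omega x_E$ identifies perfect weightings with marginals of aligned solutions.

In both cases $3\le k\le h\le3N/4$. For $N\ge N_0$ we also have

$$|V|-h\ge\frac N5,\qquad w(V)-h\max_jw_j\ge\frac N5,\qquad \frac{\omega N}{\sqrt h}\ge\sqrt{\frac{NM}P}. \tag{5}$$

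In the first case, the first two inequalities follow by checking the concave function $N-N/(M+1)-M$ at $M=3$ and $M=3N/4$. In the second, they follow from $w(V)=N$ and $P<N/4$. The third is immediate. Every perfect weighting has total mass $\mu=w(V)/h\ge1+N/(5h)$.

#### 2) Linear systems with a prescribed determinant

**Definition 3.** A *block system for $q$* is a square system of linear forms with coefficients in $\{0,\pm1\}$, partitioned into blocks, such that:

- (B1) Within a block, all nonzero coefficients of a given variable have the same sign.
- (B2) Each block involves at most $h$ variables, and the indicator vectors of these sets of variables are linearly independent.
- (B3) The determinant is $\pm q$.

Call $h$ *large* if $h\ge32000$, and *small* otherwise. For large $h$, let $g\ge32$ be the largest power of two not exceeding $h/1000$, and put

$$B=g/4=2^\beta,\qquad \ell=\lceil N/(1000h)\rceil,\qquad Q=B^{\ell(g-2)},\qquad D=40g.$$

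For small $h$, put $\ell=\lfloor c_0N\rfloor$, $Q=2^\ell$ and $D=3$. The absolute constant $c_0>0$ is fixed in the proof of Lemma 6. In both cases $D\le h$.

**Lemma 5.** Let $N\ge N_0$. For every odd $q$ with $0<q<Q$, there is a block system for $q$ whose number $n$ of forms plus blocks satisfies

$$n\ge c_1N,\qquad \ln(Q/4)\ge n\max\{c_1,\tfrac12\ln h-C_1\}. \tag{6}$$

Here $c_1,C_1>0$ are absolute constants, and $n$ does not depend on $q$.

*Proof.* We build a system with a distinguished variable $\zeta$ and a closing form. Over every field, setting all other forms to zero will determine all variables from $\zeta$. The corresponding minor is therefore $\pm1$. The closing form will then equal $q\zeta$, so taking a Schur complement gives (B3).

*Small $h$.* Write $q=\sum_{j=1}^\ell\delta_j2^{\ell-j}$ in binary. With $p^0=\zeta$ and $v^0=0$, take the forms

$$p^j-p^{j-1},\qquad u^j-v^{j-1}-\delta_jp^j,\qquad v^j-v^{j-1}-u^j\qquad(1\le j\le\ell),$$

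and the closing form $v^\ell$. The equations give $v^j=2v^{j-1}+\delta_j\zeta$, and hence $v^\ell=q\zeta$.

Make each form a block. The block incidence matrix agrees with the coefficient matrix modulo $2$, so it is nonsingular because $q$ is odd. This gives (B1) and (B2). Since $n=6\ell+2$ and $h$ is bounded, (6) holds. Every variable occurs in at most three forms.

*Large $h$.* Let $H$ be the binary matrix of inner products of the nonzero vectors of $\mathbb F_2^{\log_2g}$. Over the integers, $H^2$ has diagonal entries $2B$ and off-diagonal entries $B$. Obtain $H_1$ by deleting the first column of $H$. Obtain $H_2$ by subtracting the first row of $H$ from the other rows and then deleting it. Then $H_2H_1$ is $B$ times the identity of order $g-2$, and no column of $H_2$ contains both signs.

Stage $j\in[\ell]$ introduces vectors $u^j$ and $v^j$ of lengths $g-1$ and $g-2$. It also introduces scalars $p^j_i$ for $0\le i<\beta$ and $\tilde p^j_i$ for $0\le i<\beta-1$. Put

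$$p^0_0=\zeta,\qquad v^0=(0,v^\ell_1,\dots,v^\ell_{g-3}).$$

For binary vectors $\delta^{j,i}$ to be chosen, the stage has four blocks:

1. the coordinates of $u^j-H_1v^{j-1}$;
2. the coordinates of $v^j-H_2u^j-\sum_{i<\beta}\delta^{j,i}p^j_i$;
3. the form $p^{j-1}_0-p^j_0$ and the forms $\tilde p^j_i-p^j_i$;
4. the forms $(-1)^i(p^j_{i+1}-p^j_i-\tilde p^j_i)$.

The closing form $v^\ell_{g-2}$ is a further block, assigned to stage $\ell$. Each block satisfies (B1). To ensure (B2), add to each block a fresh variable and the form equal to that variable.

The nonclosing equations give $p^j_i=2^i\zeta$ and $v^j=Bv^{j-1}+\delta^j\zeta$, where $\delta^j=\sum_i2^i\delta^{j,i}$. With $v^\ell_0=0$, it follows that

$$v^\ell_m=B^\ell v^\ell_{m-1}+\sum_{j=1}^{\ell}B^{\ell-j}\delta^j_m\zeta\qquad(1\le m\le g-2).$$

This determines $v^\ell$, and then every variable, from $\zeta$. The closing form becomes

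$$\zeta\sum_{m,j}\delta^j_mB^{\ell(g-2-m)+\ell-j}.$$

Choose the $\delta^j_m$ to be the base-$B$ digits of $q$.

Assign $\zeta$ to stage $1$. Each stage has at most $3g$ variables, and its number of forms plus blocks lies between $2g$ and $2g+2\beta+7\le3g$. Each variable occurs in at most two stages, and each block involves at most $6g\le h$ variables. Finally, $n\ge2g\ell\ge10^{-6}N$ and

$$\frac{\ln Q}{n}\ge\frac{(g-2)\ln(g/4)}{2g+2\beta+7}.$$

The right side is at least $0.6$, and it is also at least $\frac12\ln h-O(1)$. This proves (6). ∎

#### 3) Embedding the system among the clients

**Lemma 6.** Let $N\ge N_0$, and let $q<Q$ be an odd prime. There is a family $\mathcal E$ of $h$-subsets of $V$, with distinct members $E_1,\dots,E_n$ avoiding $\lambda+1$, such that:

(i) There are integers $\gamma_j$, not all divisible by $q$, with $\sum_j\gamma_j=0$ and $\sum_j\gamma_j\mathbf 1_{E_j}\equiv0\pmod q$.

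(ii) Some perfect weighting is supported on $\mathcal E$. Every such weighting gives each $E_j$ weight $1/D$.

*Proof.* All clients selected in the construction are distinct members of $V\setminus\{\lambda+1\}$. We check below that there are enough of them.

*The sets $E_j$.* For every variable $\xi$ of the system in Lemma 5, select two *core* clients $\xi^-$ and $\xi^+$. For each block, form a *base set*. It contains $\xi^-$ if $\xi$ occurs positively in the block, and $\xi^+$ if $\xi$ occurs negatively. Pad it to size $h$ from a pool of $h$ noncore clients. Use one pool per block for small $h$, and one per stage for large $h$.

For each form $f$, obtain $E_f$ from the base set of its block by exchanging $\xi^-$ and $\xi^+$ for every variable in $f$. The base sets and the sets $E_f$ are $E_1,\dots,E_n$. If $f_\xi$ is the coefficient of $\xi$ in $f$, then (B1) shows that

$$\mathbf 1_{E_f}-\mathbf 1_{\mathrm{base}}\ \text{ equals }f_\xi\text{ at }\xi^+,\ \ -f_\xi\text{ at }\xi^-,\ \text{ and }0\text{ off the core}. \tag{7}$$

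The forms are dependent modulo $q$ by (B3), so (7) gives (i).

The restrictions of the vectors $\mathbf 1_{E_j}$ to the core are independent over $\mathbb R$. Indeed, consider a relation among them, and add its coordinates at $\xi^-$ and $\xi^+$ for each $\xi$. By (B2), the coefficients sum to zero within each block. By (7) and (B3), all coefficients then vanish. In particular, the $E_j$ are distinct.

Let $\deg v$ be the number of sets $E_j$ containing client $v$. For core and pool clients, $\deg v\le3=D$ when $h$ is small, and $\deg v\le6g\le D$ when $h$ is large.

*Auxiliary sets.* We next introduce *control* clients and auxiliary sets of size at most $h$. Requiring load $1$ at the control clients will force the weights of these sets.

For small $h$, take a control client $o$. Make a list $y_1,\dots,y_m$ containing $o$ three times and each core client $v$ exactly $3-\deg v$ times. Take further control clients $\pi_i,\pi_i'$, with indices modulo $m$. The auxiliary sets are

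$$\{y_i,\pi_i,\pi_i'\}\quad\text{and}\quad\{\pi_i',\pi_{i+1}\}.$$

Unit loads at the $\pi_i$ and $\pi_i'$ force all triples to have equal weight. Unit load at $o$ makes this weight $1/3$. The two-element sets then have weight $2/3$.

For large $h$, treat each stage separately. Let $\Gamma$ be the set of core clients of its variables, and take control clients $o,\pi_1,\dots,\pi_D$. The auxiliary sets are $\{\pi_1,\dots,\pi_D\}$ and

$$F_i=\{o\}\cup\{\pi_j:j\ne i\}\cup\{v\in\Gamma:\deg v<i\}\qquad(1\le i\le D).$$

Their sizes are at most $46g\le h$. Unit load at $o$ makes the weights of the $F_i$ sum to $1$. Unit load at $\pi_i$ then gives $F_i$ the same weight as $\{\pi_1,\dots,\pi_D\}$. Thus all these weights equal $1/D$.

In both cases, the forced weights put load $1$ on each control client and load $1-\deg v/D$ on each core client $v$.

Let $W$ be the set of core and control clients. Let $\mathcal E$ consist of the $E_j$ and all $h$-subsets of $V$ whose intersection with $W$ is auxiliary or empty. In a perfect weighting supported on $\mathcal E$, the total weight with each auxiliary intersection is forced as above. The $E_j$ must therefore put load $\deg v/D$ on every core client $v$. By linear independence, each has weight $1/D$.

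*Size estimates.* Let $\nu$ be $n/D$ plus the total forced weight of the auxiliary sets. We claim that

$$|W|\le\frac N{20},\qquad |\text{pools}|\le h+\frac N{20},\qquad \frac{hn}D\le\frac N{10},\qquad \nu\le1+\frac N{5h}. \tag{8}$$

For small $h$, all four left sides are $O(\ell)$ with absolute constants, so (8) holds if $c_0$ is small enough. For large $h$, they are at most $47g\ell$, $h\ell$, $3h\ell/40$ and $1.1\ell$, respectively. Then (8) follows from $g\le h/1000$, $h\ell\le h+N/1000$ and $h\le3N/4$. By (5), there are enough clients, and $\nu\le\mu$.

*Existence of a perfect weighting.* Give each $E_j$ weight $1/D$, each auxiliary set its forced weight, and the empty set weight $\mu-\nu$. The loads on $W$ are correct. Let $w'\ge0$ be the load still required on $V\setminus W$. By (5) and (8),

$$w'(V\setminus W)\ge w(V)-|W|-hn/D\ge h\max_jw_j.$$

For each integer $m$ with $0\le m\le h$, the vector $mw'/w'(V\setminus W)$ therefore has entries in $[0,1]$ and sum $m$. It is a convex combination of indicator vectors of $m$-subsets of $V\setminus W$.

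Use these combinations to complete every auxiliary set, and the empty set, to size $h$. The added load is proportional to $w'$. It equals $w'$ because the total load is now $h\mu=w(V)$. This proves (ii). ∎

#### 4) Completing the proof

By (6), $Q/4\ge h^{c_2N}$ for an absolute $c_2>0$. By the prime number theorem, the product of the primes in $(Q/2,Q)$ exceeds $e^{Q/3}$ once $N_0$ is large. If $c\le c_2$, the hypothesis on $t$ therefore provides a prime $q\in(Q/2,Q)$ that does not divide $t$. Apply Lemma 6 and put $I_j=I(E_j)$.

*Selecting the dual optimum.* Define a vector $Z^\circ$ as follows. Let $a_j^\circ$ be $2$ for $j\le\lambda$, $1$ for $j=\lambda+1$, and $0$ otherwise. Let $b_I^\circ$ be $0$ if $I=I(E)$ for some $E\in\mathcal E$, and $1$ otherwise.

By (4), the dual objective for $Z^\circ$ is at most $(2\lambda+\theta)\tau$. Equality holds exactly for the aligned solutions whose perfect weighting is supported on $\mathcal E$. These form a nonempty face by Lemma 6(ii). The dual polytope has finitely many vertices, so every objective in some open ball $O$ around $Z^\circ$ is maximized within this face.

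By symmetry, $\mathbb Ea_i-\mathbb Eb_I$ is the same for all pairs. Since the total dual mass is fixed, replacing $Z$ by $(Z-\mathbb EZ)/\sqrt K$ does not change the maximizers. Hence, on the event

$$\mathcal A=\{(Z-\mathbb EZ)/\sqrt K\in O\},$$

an optimal dual solution $s$ is aligned and has $s(I_j)=\omega/D$ for every $j$.

*A congruence for the slacks.* Let $z/t$ be a schedule attaining $R_t$, so that $z\in\mathbb Z^N$. The set $U=[\lambda+1]\setminus I_j$ is nonempty and does not depend on $j$. Define nonnegative integers

$$\sigma_j=\min_{i\in U}\bigl(z(A_{i,I_j})-ta_i+tb_{I_j}\bigr)=\kappa-z(I_j)+tb_{I_j},$$

where $\kappa=z([N])-\max_{i\in U}(z_i+ta_i)$. An aligned solution pairs $I_j$ only with clients in $U$. On $\mathcal A$, duality therefore gives

$$t(R_t-R')=\sum_{(i,I)}s(i,I)\bigl(z(A_{i,I})-ta_i+tb_I\bigr)\ge\frac\omega D\sum_j\sigma_j. \tag{9}$$

Either $z(I_j)=z(E_j)$ for all $j$, or $z(I_j)=z(V)-z(E_j)$ for all $j$. In both cases, Lemma 6(i) gives

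$$\sum_j\gamma_j\sigma_j\equiv t\sum_j\gamma_jb_{I_j}\pmod q. \tag{10}$$

*Counting small slacks.* The number of vectors in $\mathbb Z_{\ge0}^n$ with sum at most $\varepsilon n\sqrt h$ is

$$\binom{n+\lfloor\varepsilon n\sqrt h\rfloor}{n}\le e^{n\psi(\varepsilon\sqrt h)},\qquad \psi(x)=(1+x)\ln(1+x)-x\ln x.$$

The function $\psi$ is increasing, tends to $0$ at $0$, and is at most $1+\ln(1+x)$. Choose an absolute $\varepsilon\in(0,e^{-C_1-2}]$ with $\psi(\varepsilon e^{C_1+2})\le c_1$. If $\sqrt h\le e^{C_1+2}$, then $\psi(\varepsilon\sqrt h)\le c_1$. Otherwise,

$$\psi(\varepsilon\sqrt h)\le1+\ln(2e^{-C_1-2}\sqrt h)\le\tfrac12\ln h-C_1.$$

By (6), there are at most $Q/4<q/2$ such vectors. They produce a fixed set of fewer than $q/2$ residues on the left of (10).

The right side of (10) is a linear form in $Z$ that is nonzero modulo $q$, because $q\nmid t$ and the $I_j$ are distinct. By Lemma 1, with limiting probability at least $\frac12\Pr\{G\in O\}>0$, the event $\mathcal A$ occurs and this form avoids those residues. In that case $\sum_j\sigma_j>\varepsilon n\sqrt h$. Using (9), $D\le h$, (6) and (5), we obtain

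$$t(R_t-R')\ge\frac{\omega\varepsilon n\sqrt h}{D}\ge\varepsilon c_1\frac{\omega N}{\sqrt h}\ge\varepsilon c_1\sqrt{\frac{NM}P}.$$

Since $R'=R_\infty$ w.h.p., the theorem follows with $c=\min(c_2,\varepsilon c_1)$. ∎

### C. Proof of Theorem 3

By Lemma 2, $t^*\le t$ whenever (2) always has an optimal solution in $t^{-1}\mathbb Z^N$.

*Part (i).* We use a standard fact. A nonsingular square system with integer right side has a half-integral solution if each equation has at most two nonzero coefficients, each equal to $\pm1$. Indeed, eliminating along a spanning tree of each component leaves one equation with coefficient $\pm1$ or $\pm2$. This settles $P\le2$.

Now let $M\le2$, so that $\rho\ge M$. Enlarge (2) by imposing

$$r([N])-r_i-r(I)\ge a_i-b_I$$

for $i\in I$ as well. We claim that its value is unchanged. The new dual still has constraints (4), and its objective depends only on the marginals $m_i$ and $s(I)$. By the supply–demand form of Hall's theorem, these marginals have a coupling supported on $i\notin I$ provided that

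$$\sum_{j\in U}m_j+\sum_{I\supseteq U}s(I)\le\rho\tau\qquad(\emptyset\ne U\subseteq[N]).$$

For $|U|>M$, the second sum is empty and the inequality holds. For $|U|\le M$, (4) bounds the left side by $|U|\tau\le\rho\tau$. This proves the claim.

Substitute $r=y+\eta\mathbf 1$, where $\eta=(y_0-y([N]))/P$ and $y_0$ is a new variable. The constraints become $y_0-y_i-y(I)\ge a_i-b_I$. Thus the polyhedron

$$y(I)\le b_I\quad(|I|=M),\qquad y_0-y_i\ge a_i\quad(i\in[N])$$

maps into the enlarged feasible region. It also maps onto that region. Given a feasible $r$, choose $\eta$ so that $y=r-\eta\mathbf 1$ has $\max_I(y(I)-b_I)=0$, and put $y_0=y([N])+P\eta$. The constraints for a maximizing $I$ then give $y_0-y_i\ge a_i$.

This polyhedron contains no line, so the optimum is attained at a vertex. That vertex is half-integral by the fact above. Hence $2Pr\in\mathbb Z^N$.

*Part (ii).* The lower bound follows from Theorem 2. For the upper bound, an optimal vertex of (2) solves a system with integer right side and a nonsingular binary $N\times N$ matrix $\mathbf A$ with row sums $P$. Hadamard's inequality gives $|\det\mathbf A|\le P^{N/2}$.

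Let $\mathbf J$ be the all-ones matrix. The binary matrix $\mathbf J-\mathbf A$ has row sums $M+1$, so

$$\mathbf A=(\mathbf J-\mathbf A)\left(\frac{\mathbf J}{M+1}-\mathrm{Id}\right).$$

Hence also $|\det\mathbf A|\le(\rho-1)(M+1)^{N/2}$. Thus $|\det\mathbf A|\le T=\lfloor N(k+1)^{N/2}\rfloor$, and Cramer's rule gives $t^*\le T!$. Finally, $\ln T!\le T^2\le k^{CN}$. ∎
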